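# A Nearly Sharp Counting Law for Multiple Measurement Vector Imaging with Circular Synthetic Aperture Radar

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how crowded a three-dimensional scene of direction dependent point scatterers can be if it is to be imaged from one pass of a synthetic aperture radar (SAR) along a circular arc. We use the single scattering, far field model, linearized over short sub-apertures. No regularity of the reflectivities is assumed from one sub-aperture to the next. Suppose that the scatterers are separated, that none concentrates its return in a few sub-apertures, and that every box of size $\rho$ contains at most $\rho^{-\eta}\mathcal N(\rho)$ of them. Here $\eta>0$ is arbitrarily small and $\mathcal N(\rho)$ is the number of pixels that the box occupies in a sub-aperture image. We prove that multiple measurement vector (MMV) convex optimization then recovers the locations and the reflectivities. The average error is bounded by a term linear in the noise and a term that decays as a small power of the separation. The constants are independent of the size of the scene, the mesh and the dynamic range. Conversely, any $\rho^{\eta}\mathcal N(\rho)$ points in a large box carry two almost disjoint scenes with almost the same data. The proof discards a small fraction of the views of the scatterers, and uses decoupling for the cone to show that the remaining views interact weakly.

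## 1. Introduction

Joint sparse optimization estimates several unknown vectors that share a support. Its standard convex form, the multiple measurement vector (MMV) method, minimizes the sum of the Euclidean norms of the rows of a matrix [13, 16]. It suits imaging problems in which the same scatterers are observed many times and respond differently each time.

Synthetic aperture radar (SAR) over a wide range of angles is such a problem [1, 14]. The reflectivity of a scatterer depends on the direction of illumination, so the flight path is cut into sub-apertures, or views, over which it is nearly constant. One view gives a two-dimensional image, in range and cross-range. It superposes all the scatterers on a line in the third direction, an effect known as layover. The layover direction turns as the platform moves, so the views together carry three-dimensional information. They cannot be summed coherently, because the reflectivities change in an unknown way.

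Borcea, Moscoso, Papanicolaou and Tsogka [4] proposed to fuse the views with MMV. Borcea and Kocyigit [3] then asked how the resolution depends on sparsity, separation and diversity, and what is gained over imaging with one view at a time. They bounded the error by a multiple view interaction coefficient, for scenes in which all the views have the same sensing matrix. The same assumption is made in the super-resolution results [8, 17]. It excludes the turning of the layover direction. Heckel and Bölcskei [10] allow different matrices, but require each to be injective on the support, which fails when there is layover.

We answer the question of [3] for a circular aperture, with a sensing matrix that turns with the view. The answer is a counting law. For separated scatterers that are visible from a fixed fraction of the aperture, MMV succeeds when every box of size $\rho$ contains fewer scatterers than pixels by a factor $\rho^{\eta}$. If a large box contains more candidate locations than pixels by the same factor, no method can image all the scenes supported there. In particular, the number of scatterers can be almost as large as the number $N_r$ of measurements in a view. The condition on the interaction coefficient can already fail at order $\sqrt{N_r}$ scatterers.

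The maps from the scene to the sub-aperture images form a restricted family of projections, in the sense of Fässler and Orponen [7]. Such families preserve Hausdorff dimension in almost every direction, up to the dimension of the target. This was proved for lines in [11, 15] and for planes by Gan, Guo, Guth, Harris, Maldague and Wang [9]. Our Lemma 4.1 adapts the method of [9], which rests on the decoupling theorem of Bourgain and Demeter [5], to rectangular pixels. It bounds the number of scatterers in a pixel only on average, and only up to a small power of the scale. For convex optimization we need a bound that is much smaller than one and holds at every point. Obtaining it is the main new step.

Section 2 states the results for a linear system, and section 3 derives this system from the SAR data model. Section 4 contains the proofs and section 5 a summary.

## 2. Theory

The rows of a matrix $X$ are denoted by $x_{j\rightarrow}$. We write $\|X\|_{1,2}=\sum_j\|x_{j\rightarrow}\|_2$ and $\|X\|_{1,1}=\sum_{j,v}|X_{j,v}|$. The Frobenius norm is $\|\cdot\|_F$ and the adjoint is $\star$. For $z\in\mathbb R^3$ we set $z^\perp=(z_2,z_3)$ and $|z^\perp|=\max(|z_2|,|z_3|)$.

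### 2.1. Preliminaries

Let $0<\alpha\le2\pi$ be the angle covered by the aperture, and define

$$
\gamma(\theta)=\Big(1,\ \frac{\sin\alpha\theta}{\alpha},\ \frac{1-\cos\alpha\theta}{\alpha^2}\Big),\qquad \theta\in\Theta=[-\tfrac12,\tfrac12]. \tag{2.1}
$$

Divide $\Theta$ into $N_v$ equal intervals $\Theta_v$ with midpoints $\theta_v$. View $v$ measures the range $\gamma(\theta_v)\cdot y$ of a point $y$ with resolution $\delta_1$, and its cross-range $\gamma'(\theta_v)\cdot y$ with resolution $\delta_2$. We choose the unit of length so that $\min(\delta_1,\delta_2)=1$.

Let $y_1,\dots,y_{N_y}\in\mathbb R^3$ be a mesh, which may be irregular and arbitrarily fine. Let $\mathcal U_n$ be the set of midpoints of $n$ equal subintervals of $[-\frac12,\frac12]$. A view consists of $N_r=n_1n_2$ measurements, indexed by $u\in\mathcal U_{n_1}\times\mathcal U_{n_2}$, where $n_1,n_2\ge2$. Its sensing matrix $G_v$ has the unit columns

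$$
g_{j,v}(u)=\frac1{\sqrt{N_r}}\exp\Big[-2\pi i\Big(u_1\frac{\gamma(\theta_v)\cdot y_j}{\delta_1}+u_2\frac{\gamma'(\theta_v)\cdot y_j}{\delta_2}\Big)\Big]. \tag{2.2}
$$

These do not change when $y_j$ moves in the layover direction $\gamma(\theta_v)\times\gamma'(\theta_v)$. Thus one view cannot locate even a single scatterer in three dimensions.

We assume throughout that every difference $z$ of two mesh points satisfies

$$
|\gamma(\theta)\cdot z|\le\frac{n_1\delta_1}2,\qquad |\gamma'(\theta)\cdot z|\le\frac{n_2\delta_2}2,\qquad |z^\perp|\le N_v,\qquad \theta\in\Theta. \tag{2.3}
$$

The first two conditions exclude aliasing. The third says that the sub-apertures are short.

For $Z\in\mathbb C^{N_y\times N_v}$, let $\mathcal GZ$ be the matrix obtained by applying $G_v$ to the $v$-th column of $Z$, for each $v$. The data are

$$
D_W=\mathcal G(X+R)+W,\qquad \|W\|_F\le\varepsilon. \tag{2.4}
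$$

Here $X$ is the sparse scene, $R$ is an arbitrary remainder and $W$ is noise. The reconstruction $X^\varepsilon$ is any solution of

$$
\text{minimize }\|Z\|_{1,2}\quad\text{subject to}\quad\|\mathcal GZ-D_W\|_F\le\varepsilon. \tag{2.5}
$$

### 2.2. Resolution theory

#### 2.2.1. The counting condition

Distances are measured in the norm $|z|_*=\max(|z_1|/\delta_1,|z^\perp|)$. For $\rho\ge1$ define

$$
B_\rho=\{z:\ |z_1|\le\max(\rho,\delta_1),\ |z^\perp|\le\rho\},\qquad 
\mathcal N(\rho)=\max\Big(1,\frac\rho{\delta_1}\Big)\max\Big(1,\frac\rho{\delta_2}\Big). \tag{2.6}
$$

Up to a constant, $\mathcal N(\rho)$ is the number of $\delta_1\times\delta_2$ pixels covered by the box $B_\rho$ in one view.

Let $\mathcal S\ne\emptyset$ be the row support of $X$, with cardinality $|\mathcal S|$. We call the points $y_q$, $q\in\mathcal S$, the scatterers, and make three assumptions.

- **(H1) Separation.** For some $1\le\Delta\le N_v$, we have $|y_q-y_l|_*\ge\Delta$ for all distinct $q,l\in\mathcal S$.
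- **(H2) Counting.** For some $\eta\in(0,1)$ and all $\rho\ge1$, each translate of $B_\rho$ contains at most $\rho^{-\eta}\mathcal N(\rho)$ scatterers.
- **(H3) Persistence.** For some $\Lambda\ge1$, we have $|X_{q,v}|\le\Lambda\|x_{q\rightarrow}\|_2/\sqrt{N_v}$ for all $q\in\mathcal S$ and all $v$.

A scatterer that returns equal power in a fraction $\Lambda^{-2}$ of the views, and none in the others, satisfies (H3). Nothing is assumed about the phases of the entries, the correlation of the rows or their relative size.

#### 2.2.2. Estimation of the support and of the reflectivities

Let $n(j)\in\mathcal S$ index a scatterer nearest to $y_j$, and put $d_j=|y_j-y_{n(j)}|_*$. As in [3], we compare $X$ with a local aggregate of the reconstruction. We use the plain sum

$$
\widetilde X^\varepsilon_{q,v}=\sum_{j:\,n(j)=q}X^\varepsilon_{j,v}\quad\text{for }q\in\mathcal S,
$$

and set the other rows of $\widetilde X^\varepsilon$ to zero.

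**Theorem 2.1.** *Assume (2.3), (2.4) and (H1)–(H3), and let*

$$
\mathcal E=\Delta^{-\eta^3/1400}\|X\|_{1,2}+\|R\|_{1,2}+\varepsilon\sqrt{|\mathcal S|}.
$$

*There is a constant $C$, depending only on $\eta$ and $\Lambda$, such that every solution of (2.5) satisfies*

$$
\sum_{j=1}^{N_y}\min(1,d_j^2)\,\|x^\varepsilon_{j\rightarrow}\|_2\le C\mathcal E, \tag{2.7}
$$

$$
N_v^{-1/2}\,\|\widetilde X^\varepsilon-X\|_{1,1}\le C\mathcal E. \tag{2.8}
$$

The first estimate places the reconstruction near the scatterers in all three coordinates. The second recovers the dependence of the reflectivities on direction. Its normalization is the natural one, since (H3) gives $N_v^{-1/2}\|X\|_{1,1}\ge\|X\|_{1,2}/\Lambda$. Both are sums over the scene, so an individual weak scatterer may be missed. The separation required for a given relative error does not grow with the scene.

For example, let $\delta_1=\delta_2=1$ and let the mesh lie in a cube of large integer side $\ell\le N_v$. We may take $N_r=16\ell^2$. Condition (H2) allows $\rho^{2-\eta}$ scatterers in each cube of side $2\rho$. It holds for every set with separation $4\ell^{(1+\eta)/3}$, and also for many sets with much closer points. The theorem therefore covers scenes with order $N_r^{1-\eta/2}$ scatterers.

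Some condition like (H3) is needed, because a scatterer seen in only one view can slide along its layover line without changing the data. Exact recovery is also impossible in general. If two scatterers lie on one layover line, that view determines only the sum of their reflectivities.

#### 2.2.3. Overcrowded scenes

The next theorem shows that the exponent $-\eta$ in (H2) cannot be made positive, whatever the arrangement of the points and whatever the imaging method.

**Theorem 2.2.** *For each $\eta\in(0,1)$ there is $\rho_0$ with the following property. Let $\rho\ge\rho_0$, and let $\mathcal S$ index any $\lceil\rho^\eta\mathcal N(\rho)\rceil$ mesh points in a translate of $B_\rho$. There are matrices $X,X'$ with row supports in $\mathcal S$ such that:*

1. *both satisfy (H3) with $\Lambda=3$, and their nonzero rows have norms in $[\frac12,3]$;*
2. *each row support has at least $|\mathcal S|/3$ elements, and they share at most $8\rho^{-\eta/2}|\mathcal S|$;*
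3. *$\|\mathcal GX-\mathcal GX'\|_F\le\exp(-\rho^{\eta/5})$.*

The points may have any fixed separation when $\rho$ is large. The two scenes then have most of their scatterers in different places, yet a very small amount of noise makes their data equal.

#### 2.2.4. The pruned interaction coefficient

For view dependent matrices, the interaction coefficient of [3] takes the form

$$
\mathscr I=\max_j\ \sup_{\|e\|_2=1}\ \sum_{q\in\mathcal S\setminus\{n(j)\}}\frac{\big|\sum_v\overline{e_v}\,(g_{j,v}^\star g_{q,v})\,X_{q,v}\big|}{\|x_{q\rightarrow}\|_2}.
$$

The theory in [3] requires $\mathscr I<1/2$, and our assumptions do not imply this. In the example above, put the scatterers on the layover lines through a mesh point $y_j$ at the center of the cube. Each of them has correlation at least $1/2$ with $y_j$ in a fraction at least $c/\ell$ of the views, for some $c>0$. The correlations are real. Taking $X_{q,v}=\pm1$ with the same signs, and $e$ constant, gives $\mathscr I\ge c(|\mathcal S|-1)/\ell$. So the requirement fails with order $\ell\asymp\sqrt{N_r}$ scatterers. Condition (H2) allows order $\ell^{2-\eta}$ scatterers on the cone formed by these lines.

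In this example each scatterer interacts with $y_j$ in few views, which suggests discarding those views. The difficulty is to make one choice that works for all $y_j$.

Fix an even smooth function $\chi$ that is positive on $(-\frac12,\frac12)$ and zero elsewhere. Let $M$ be the diagonal matrix with entries proportional to $\chi(u_1)\chi(u_2)$ and with trace $N_r$. Define the tapered correlation $\mu_v(j,q)=g_{j,v}^\star Mg_{q,v}$. The taper enters only the analysis, not the optimization.

**Proposition 2.3.** *Assume (2.3), (H1) and (H2), and let $\tau=\eta^3/700$. For any weights $p_q\ge0$, $q\in\mathcal S$, there are numbers $\nu_{q,v}\in[0,1]$ such that*

$$
\sum_{q\in\mathcal S}\frac{p_q}{N_v}\sum_v(1-\nu_{q,v})\le C\Delta^{-\tau}\sum_{q\in\mathcal S}p_q, \tag{2.9}
$$

$$
\max_j\Big[\frac1{N_v}\sum_v\Big(\sum_{q\in\mathcal S\setminus\{n(j)\}}\nu_{q,v}\,|\mu_v(j,q)|\Big)^2\Big]^{1/2}\le C\Delta^{-\tau}. \tag{2.10}
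$$

*The constant $C$ depends only on $\eta$.*

## 3. SAR imaging of direction dependent reflectivity

This section relates the system (2.2) to the physical parameters. The theorems concern (2.2) itself. Any error in the approximations below must be counted in $W$.

### 3.1. The data model

The platform flies along a horizontal circular arc, at distance $L$ from the center of the scene and at elevation angle $\phi\in(0,\pi/2)$. The unit vector pointing to the platform is

$$
m(\theta)=(\cos\phi\cos\alpha\theta,\ \cos\phi\sin\alpha\theta,\ \sin\phi).
$$

The aperture has length $A=\alpha L\cos\phi$, and each sub-aperture has length $a=A/N_v$. In the single scattering and far field approximations [12], the normalized data at wavenumber $k$ are

$$
\sum_j\varrho_j(\theta)\exp[-2ik\,m(\theta)\cdot s_j].
$$

Here $s_j$ is a physical location and $\varrho_j$ its reflectivity. As in [3, 4], we take $\varrho_j$ constant over the frequency band and over each sub-aperture. The linear change of coordinates

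$$
y=\big(s_1\cos\phi+s_3\sin\phi,\ \ \alpha s_2\cos\phi,\ \ -\alpha^2s_1\cos\phi\big) \tag{3.1}
$$

of a location $s=(s_1,s_2,s_3)$ gives $m(\theta)\cdot s=\gamma(\theta)\cdot y$.

### 3.2. The MMV formulation

Let $c_0$ be the wave speed and $b$ the bandwidth. Let $\bar\omega$, $\bar k$ and $\bar\lambda$ be the central frequency, wavenumber and wavelength. Write $k=\bar k+u_1b/c_0$ and $\theta=\theta_v+u_2/N_v$, and set

$$
\delta_1=\frac{\pi c_0}b,\qquad \delta_2=\frac{N_v\bar\lambda}2,\qquad \delta=\min(\delta_1,\delta_2).
$$

Taylor expansion gives

$$
2k\,\gamma(\theta)\cdot y=2\bar k\,\gamma(\theta_v)\cdot y+2\pi u_1\frac{\gamma(\theta_v)\cdot y}{\delta_1}+2\pi u_2\frac{\gamma'(\theta_v)\cdot y}{\delta_2}+O\Big(\frac{|y^\perp|}{N_v\delta}\Big).
$$

The remainder is negligible when $|y^\perp|\ll N_v\delta$. This is the analogue of the short sub-aperture scaling in [3, section 3.1], and it implies the last condition in (2.3). With $\delta$ as the unit of length we obtain (2.2), for the unknowns

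$$
X_{j,v}=\sqrt{N_r}\,\varrho_j(\theta_v)\exp[-2i\bar k\,\gamma(\theta_v)\cdot y_j].
$$

### 3.3. Resolution

By (3.1), a unit distance in the norm $|\cdot|_*$ corresponds to the lengths

$$
\frac{\pi c_0}{b}\ \text{ in range},\qquad
\frac{\bar\lambda L}{2\max(a,\,Ab/\bar\omega)}\ \text{ in cross-range},\qquad
\frac{\delta}{\alpha^2\sin\phi}\ \text{ in height}.
$$

Height is measured along the central layover direction. Theorem 2.1 resolves scatterers separated by a large constant multiple of these lengths. One sub-aperture has cross-range resolution $\bar\lambda L/(2a)$ and no resolution along its layover direction. Fusing the views therefore supplies the third dimension. It also replaces $a$ by $Ab/\bar\omega$ when the latter is larger.

### 3.4. Phase errors and polarization

Multiplying the entries of $X$ by arbitrary phases preserves (H1)–(H3). The location estimate (2.7) is therefore unaffected by phase errors that are constant over each view, even if they differ between scatterers.

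Suppose that each view has several polarization channels with the same matrix $G_v$, as in [3, section 4]. Then $X_{j,v}$ is a vector. Theorem 2.1 and its proof hold unchanged, with the modulus of an entry replaced by its Euclidean norm.

## 4. Proofs

We fix $\tau=\eta^3/700$. The positive constants $c$ and $C$ depend at most on $\eta$, and in section 4.5 also on $\Lambda$. We write $\#T$ for the cardinality of a finite set and $|E|$ for Lebesgue measure.

### 4.1. Geometry of the aperture

We have

$$
\gamma'=(0,\cos\alpha\theta,\alpha^{-1}\sin\alpha\theta),\qquad \gamma''=(0,-\alpha\sin\alpha\theta,\cos\alpha\theta),\qquad \gamma'''=-\alpha^2\gamma'.
$$

The matrix with rows $\gamma,\gamma',\gamma''$ has determinant one, and its entries are bounded uniformly in $\alpha$. Hence $f(\theta)=\gamma(\theta)\cdot z$ satisfies

$$
|f-z_1|\le|z^\perp|,\qquad |f'|\le2|z^\perp|,\qquad c|z^\perp|\le|f'|+|f''|\le C|z^\perp|. \tag{4.1}
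$$

Any real linear combination $f$ of $1$, $\cos\alpha\theta$ and $\sin\alpha\theta$ has at most three intervals of monotonicity in $\Theta$. For a Borel set $Y\subset\mathbb R$ and $t>0$, it follows that

$$
|\{f\in Y,\ |f'|\ge t\}|\le\frac{3|Y|}t,\qquad |\{f\in Y,\ |f''|\ge t\}|\le9\Big(\frac{|Y|}t\Big)^{1/2}. \tag{4.2}
$$

The first bound is a change of variables. For the second, apply the first to $f$ where $|f'|\ge(t|Y|)^{1/2}$, and to $f'$ elsewhere.

### 4.2. A basic lemma

We need pixels of several sizes. Let $w=(w_1,w_2)$ with $w_1,w_2\ge1$, and let $r\ge w_0=\min(w_1,w_2)$. Define $B^w_\rho$ and $\mathcal N^w(\rho)$ by (2.6), with $w_i$ in place of $\delta_i$. Put

$$
P^w_\theta=\{z:\ |\gamma(\theta)\cdot z|\le w_1,\ \ |\gamma'(\theta)\cdot z|\le w_2,\ \ |z^\perp|\le r\}.
$$

Call a finite set $T\subset\mathbb R^3$ *$(w,\Gamma)$-sparse* if each translate of $B_\rho^w$ contains at most $\Gamma\mathcal N^w(\rho)$ of its points, for all $\rho\ge w_0$. Subsets inherit this property.

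**Lemma 4.1.** *If $T$ is $(w,\Gamma)$-sparse, then*

$$
\sum_{y\in T}\int_\Theta\big[\#\big(T\cap(y+P^w_\theta)\big)\big]^{1/5}d\theta\le Cr^\tau\,\Gamma^{1/5}\,\#T. \tag{4.3}
$$

The proof uses the following result.

**Cone decoupling** ([5, Theorem 1.2]). *Let $0<\vartheta\le1$. Partition the $\vartheta^2$-neighborhood of the cone $\{(\xi,\|\xi\|_2):\xi\in\mathbb R^2,\ 1\le\|\xi\|_2\le2\}$ into sectors of angular width $\vartheta$. If $\widehat f_i$ is supported in the $i$-th sector, then for every $\tau>0$,*

$$
\Big\|\sum_if_i\Big\|_6^6\le C_\tau\vartheta^{-\tau}\Big(\sum_i\|f_i\|_6^2\Big)^3. \tag{4.4}
$$

This inequality is invariant under invertible linear changes of variables. By splitting into boundedly many pieces, it also holds for sectors that are enlarged by a fixed factor, have bounded overlap and include both halves of the cone.

*Proof of Lemma 4.1.* **Reductions.** After rescaling, which does not increase $r$, we may assume $w_0=1$. We may also assume $w_2\le2r$. Indeed, lowering $w_2$ to $2r$ leaves $P_\theta^w$ unchanged by (4.1) and does not decrease $\mathcal N^w$.

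Cut $\mathbb R^3$ into columns parallel to the first axis, with square cross-sections of side $r$. If $y$ lies in one column, then $y+P_\theta^w$ lies in that column and its eight neighbors. It therefore suffices to treat sets $T\subset\{|y^\perp|\le2r\}$.

Let $\varphi\ge0$ be a Schwartz function on $\mathbb R^2$, with $\varphi\ge1$ on $[-2,2]^2$ and with $\widehat\varphi$ supported in $[-1,1]^2$. For $x\in\mathbb R^2$ define

$$
U(\theta,x)=\frac1{w_1w_2}\sum_{y\in T}\varphi\Big(\frac{x_1-\gamma(\theta)\cdot y}{w_1},\frac{x_2-\gamma'(\theta)\cdot y}{w_2}\Big).
$$

Write $\pi_\theta y=(\gamma(\theta)\cdot y,\gamma'(\theta)\cdot y)$. Consider the rectangle with center $\pi_\theta y$ and half-sides $w_1,w_2$. On it the summand of $y$ is at least one, and $w_1w_2U\ge\#(T\cap(y+P_\theta^w))$. So the left side of (4.3) is at most $(w_1w_2)^{1/5}\iint U^{6/5}$, and it suffices to prove

$$
\|U\|_{6/5}\le Cr^{\tau/2}(\#T)^{5/6}\Big(\frac\Gamma{w_1w_2}\Big)^{1/6}. \tag{4.5}
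$$

**Frequency decomposition.** Take a smooth dyadic partition of unity $\sum_\kappa\psi_\kappa=1$ on $\mathbb R$, with $\kappa\in\{2^i/r:i\ge0\}$. The function $\psi_\kappa$ is supported in $|\xi|\le2\kappa$, and also in $|\xi|\ge\kappa/2$ unless $\kappa=1/r$. For each pair $\kappa,\sigma$ put

$$
h(\xi)=\widehat\varphi(w_1\xi_1,w_2\xi_2)\,\psi_\kappa(\xi_1)\psi_\sigma(\xi_2),\qquad U_h(\theta,x)=\sum_{y\in T}\check h(x-\pi_\theta y).
$$

Then $U=\sum_hU_h$ and $\|\check h\|_1\le C$. A nonzero $h$ has $\kappa\le2$ and $\sigma\le2/w_2$, so there are $O(\log^2(2r))$ terms. Fix one, and let $\lambda=\max(\kappa,\sigma)$.

For a smooth compactly supported $F$ on $\Theta\times\mathbb R^2$, define

$$
f_\theta(y)=\varphi(y^\perp/r)\int\check h(x-\pi_\theta y)F(\theta,x)\,dx,\qquad f_I=\int_If_\theta\,d\theta,\qquad f=f_\Theta.
$$

Since $\varphi(y^\perp/r)\ge1$ on $T$, Hölder's inequality gives

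$$
\Big|\iint U_hF\Big|\le(\#T)^{5/6}\Big(\sum_{y\in T}|f(y)|^6\Big)^{1/6}. \tag{4.6}
$$

The vectors $\gamma',\gamma''$ span the plane $\zeta_1=0$. Hence every $\zeta$ in the support of $\widehat f_\theta$ can be written as

$$
\zeta=c_1\gamma(\theta)+c_2\gamma'(\theta)+c_3\gamma''(\theta),\qquad c_1=\xi_1,\quad|c_2-\xi_2|\le\frac Cr,\quad|c_3|\le\frac Cr, \tag{4.7}
$$

with $-\xi$ in the support of $h$. In particular, $|\zeta_1|\le\min(2\lambda,1/w_1)$ and $|\zeta^\perp|\le C\lambda$.

Let $\rho=2/\lambda\ge1$. Then $f=f*\Psi$, where $\Psi$ is a fixed Schwartz function rescaled to the box $B^w_\rho$, with $\|\Psi\|_1\le C$. Consequently $|f|^6\le C|f|^6*|\Psi|$. The sparsity of $T$ gives

$$
\sum_{y\in T}|f(y)|^6\le C\frac{\Gamma\mathcal N^w(\rho)}{|B_\rho^w|}\|f\|_6^6\le C\frac{\Gamma\max(1,\rho/w_2)}{w_1\rho^2}\|f\|_6^6\le C\frac{\Gamma}{w_1w_2}\frac{\lambda^2}{\sigma}\|f\|_6^6. \tag{4.8}
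$$

The last step uses $\sigma w_2\le2$ and $\sigma\rho\le2$. We claim that

$$
\|f\|_6^6\le Cr^\tau\frac\sigma{\lambda^2}\|F\|_6^6. \tag{4.9}
$$

By (4.6), (4.8) and duality, this bounds $\|U_h\|_{6/5}$ by the right side of (4.5) with $r^{\tau/6}$ in place of $r^{\tau/2}$. Summing over $h$ then proves (4.5).

**An estimate on each interval.** Use the coordinates $(\pi_\theta y,\gamma''\cdot y)$, which have Jacobian one. Since $\varphi(y^\perp/r)\le C(1+|\gamma''\cdot y|/r)^{-1}$, we obtain

$$
\|f_\theta\|_2^2\le Cr\|F(\theta,\cdot)\|_2^2.
$$

For fixed $\zeta$, regard its coordinates $c_i$ in the basis $\gamma,\gamma',\gamma''$ as functions of $\theta$. Differentiation gives

$$
c_1'=0,\qquad c_2'=\alpha^2c_3-c_1,\qquad c_3'=-c_2.
$$

In particular (4.2) applies to $c_2$ and $c_3$. We show that the set of $\theta$ for which (4.7) holds has measure at most $Cm_0$, where

$$
m_0=\min\Big(\frac1{r\sigma},\frac\sigma\kappa\Big).
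$$

If $r\sigma$ exceeds a large constant, then $|c_3|\le C/r$ and $|c_3'|\ge\sigma/4$ on this set, which gives the first bound. If $r\kappa$ exceeds a large constant, then $|c_2|\le C\sigma$ and $|c_2'|\ge\kappa/4$, which gives the second. Otherwise the bound in question is trivial, because $|\Theta|=1$ and $\sigma\ge1/r$.

Plancherel's theorem and the Cauchy–Schwarz inequality now give $\|f_I\|_2^2\le Cm_0r\|F\|^2_{L^2(I\times\mathbb R^2)}$. We also have $\|f_I\|_\infty\le C|I|\|F\|_\infty$. By interpolation,

$$
\|f_I\|_6^6\le Cm_0r\,|I|^4\,\|F\|^6_{L^6(I\times\mathbb R^2)}. \tag{4.10}
$$

If $\sigma\ge\kappa$, the choice $I=\Theta$ proves (4.9), since $m_0r\le1/\sigma=\sigma/\lambda^2$.

**Decoupling.** Suppose that $\sigma<\kappa$, so that $\kappa/2\le|c_1|\le2\kappa$ in (4.7). Set

$$
\vartheta=\max\big(\sigma/\kappa,(\kappa r)^{-1/2}\big)\in[(2r)^{-1/2},1].
$$

By (4.7) and Taylor's formula,

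$$
\zeta/c_1=\gamma(\theta+c_2/c_1)+O(\vartheta^2),\qquad |c_2/c_1|\le C\vartheta.
$$

The curve $\gamma$, defined by (2.1) for all real $\theta$, lies on the cone $\zeta_2^2=\zeta_3\zeta_0$, where $\zeta_0=2\zeta_1-\alpha^2\zeta_3$. The linear map $\zeta\mapsto(2\zeta_2,\zeta_0-\zeta_3,\zeta_0+\zeta_3)$ takes this cone to the circular one. The map and its inverse are bounded uniformly in $\alpha$. For bounded $\theta$, both $|\gamma|$ and $|\gamma\times\gamma'|$ are comparable to one, so the image of $\gamma$ has angular speed comparable to one.

Divide $\Theta$ into $\lceil1/\vartheta\rceil$ equal intervals $I$. After this map and a dilation by $1/\kappa$, the functions $f_I$ satisfy the hypotheses of (4.4). Hölder's inequality and (4.10) give

$$
\|f\|_6^6\le Cr^\tau\vartheta^{-2}\sum_I\|f_I\|_6^6\le Cr^\tau\vartheta^2m_0r\,\|F\|_6^6.
$$

For either value of the maximum defining $\vartheta$, we have $\vartheta^2m_0r\le\sigma/\kappa^2$. This proves (4.9). $\square$

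### 4.3. Discarding views

The next lemma turns the average bound (4.3) into bounds that hold at every point. Ordering the points by weight is a device from sparse recovery with expander graphs [2].

**Lemma 4.2.** *Let $T$ be $(w,\Gamma)$-sparse, with weights $p_y\ge0$. There are measurable sets $E_y\subset\Theta$ such that*

$$
\sum_{y\in T}p_y|E_y|\le Cr^{-\tau}\sum_{y\in T}p_y, \tag{4.11}
$$

*and such that the following hold for every $y_0\in\mathbb R^3$ and $K\ge1$.*

*(i) For each $\theta$, at most $CK^3r^{10\tau}\Gamma$ points $y\in T$ satisfy $\theta\notin E_y$ and $y_0-y\in KP^w_\theta$.*

*(ii) Let $t>0$ and let $I_y\subset\Theta$ be measurable sets. Suppose that every point of $I_y$ lies in an interval $J\subset\Theta$ of positive length such that $|I_y\cap J|\le t|J|$ and $y_0-y\in KP_\theta^w$ for all $\theta\in J$. Then*

$$
\sum_{y\in T}|I_y\setminus E_y|\le CtK^3r^{10\tau}\Gamma.
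$$

*Proof.* Order $T$ by decreasing weight. Let $F_y$ be the set of $\theta$ for which $y+P_\theta^w$ contains more than $r^{10\tau}\Gamma$ points among $y$ and its predecessors. For an initial segment $T'$ of $T$, Lemma 4.1 and Chebyshev's inequality give

$$
\sum_{y\in T'}|F_y|\le Cr^{-\tau}\,\#T'.
$$

Apply this to $T'=\{y:p_y>s\}$ and integrate over $s>0$. We obtain (4.11) for the sets $F_y$.

Fix $\theta$, and consider the points $y$ with $\theta\notin F_y$ that lie in a given translate of $\frac12P_\theta^w$. If $y$ is the last of them, they all belong to $y+P_\theta^w$. Hence there are at most $r^{10\tau}\Gamma$ of them. Since $KP_\theta^w$ is covered by $CK^3$ such translates, (i) holds with $F_y$ in place of $E_y$.

Let $E_y$ be the union of $F_y$ and all intervals $J\subset\Theta$ with $|F_y\cap J|>|J|/2$. We use two elementary facts about intervals of positive length. Any union of them is the union of a countable subfamily. Any finite family has a subfamily with the same union that covers no point more than twice. These facts give $|E_y|\le5|F_y|$, which proves (4.11) and (i).

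For (ii), let $A_y=\{\theta:y_0-y\in KP_\theta^w\}$. The interval $J\subset A_y$ attached to a point of $I_y\setminus E_y$ satisfies $|J|\le2|J\setminus F_y|$, by the definition of $E_y$. Therefore $|I_y\cap J|\le2t|J\setminus F_y|$. The same two facts give

$$
|I_y\setminus E_y|\le4t\,|A_y\setminus F_y|.
$$

Integrating over $\theta$ the version of (i) for $F_y$, we find $\sum_y|A_y\setminus F_y|\le CK^3r^{10\tau}\Gamma$. This proves (ii). $\square$

### 4.4. Proof of Proposition 2.3

Define

$$
\Phi_\theta(z)=\Big(1+\frac{|\gamma(\theta)\cdot z|}{\delta_1}+\frac{|\gamma'(\theta)\cdot z|}{\delta_2}\Big)^{-4/\tau}.
$$

For each $r\ge1$ we construct sets $E_q^r\subset\Theta$ such that, for all $y_0\in\mathbb R^3$,

$$
\sum_qp_q|E^r_q|\le Cr^{-\tau}\sum_qp_q,\qquad
\Big\|\sum_{q:\ r/2\le|y_0-y_q|_*<r}1_{\theta\notin E_q^r}\,\Phi_\theta(y_0-y_q)\Big\|_{L^2(\Theta)}\le Cr^{-\tau}. \tag{4.12}
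$$

By (H1), the second sum has at most $Cr^3$ terms. Empty sets therefore suffice for bounded $r$, and we assume from now on that $r$ is large in terms of $\eta$.

Say that $q$ *hits* $y_0$ at $\theta$ if $z=y_0-y_q$ satisfies

$$
r/2\le|z|_*<r,\qquad|\gamma(\theta)\cdot z|\le r^\tau\delta_1,\qquad|\gamma'(\theta)\cdot z|\le r^\tau\delta_2.
$$

Terms that are not hits have $\Phi_\theta\le r^{-4}$, so together they contribute at most $C/r$. For a hit, (4.1) gives $|z|_*\le r^\tau+|z^\perp|$. Hence $r/4\le|z^\perp|\le r$.

We discard views in two rounds, and $E_q^r$ is the union of the two discarded sets. In the first round, apply Lemma 4.2 to the scatterers, with $w=(\delta_1,\delta_2)$ and $\Gamma=1$. By part (i) with $K=r^\tau$, at most $Cr^{13\tau}$ hits remain at each $\theta$.

Let $\beta=\eta^2/16$. The second round will ensure that, for every $y_0$,

$$
\big|\{\theta:\ \text{some }q\text{ with }\theta\notin E_q^r\text{ hits }y_0\text{ at }\theta\}\big|\le Cr^{14\tau-\beta\eta}. \tag{4.13}
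$$

The squared $L^2$ norm of the number of remaining hits is then at most $Cr^{40\tau-\beta\eta}$. Since $42\tau\le\beta\eta$, this proves (4.12).

To obtain (4.13) we enlarge the pixels. A hit then occupies only a small part of the interval during which the two points share an enlarged pixel. There are two cases.

**Case 1: $\delta_2\le r^{1/2-\beta}$.** Take $w=(\delta_1,r^\beta\delta_2)$, so that $w_2\le\sqrt r$. For $\rho\ge1$,

$$
\frac{\rho^{-\eta}\mathcal N(\rho)}{\mathcal N^w(\rho)}\le\rho^{-\eta}\min(\rho,r^\beta)\le r^{\beta(1-\eta)}.
$$

The scatterers are thus $(w,\Gamma)$-sparse with $\Gamma=r^{\beta(1-\eta)}$. Discard the sets given by Lemma 4.2.

Fix $y_0$. Let $I_q$ be the set of $\theta$ at which $q$ hits $y_0$, and let $f(\theta)=\gamma(\theta)\cdot(y_0-y_q)$. Given $\theta_0\in I_q$, choose an interval $J\subset\Theta$ of length $w_2/r$ that contains it. Since $|f''|\le Cr$ and $\tau\le\beta$, we have on $J$

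$$
|f'|\le Cw_2,\qquad |f|\le r^\tau\delta_1+Cw_2^2/r\le Cr^\tau w_1.
$$

So $y_0-y_q\in Cr^\tau P_\theta^w$ throughout $J$. Moreover $|f'|\le C\sqrt r$ on $J$, so (4.1) gives $|f''|\ge cr$ there. Applying (4.2) to $f'$, we get

$$
|I_q\cap J|\le Cr^\tau\delta_2/r=Cr^{\tau-\beta}|J|.
$$

Lemma 4.2(ii), with $t=Cr^{\tau-\beta}$ and $K=Cr^\tau$, gives (4.13).

**Case 2: $\delta_2>r^{1/2-\beta}$.** Now $\delta_1=1$ and the boxes $B_\rho$ are cubes. In this case we must also enlarge the pixels in range. To keep the count under control, we first group the scatterers into clusters. We use a minimal covering, as in the theory of Hausdorff content (see [9, Lemma 2]).

Let $H_0$ and $H_1$ be the powers of two in $[r^{2\beta},2r^{2\beta})$ and $[r^{\eta/8},2r^{\eta/8})$, respectively. Since $\delta_2\ge r^{1/4}$,

$$
r^\tau\le H_0\le H_1\le\delta_2,\qquad H_0\le2H_1^\eta,\qquad H_1^2\le4\delta_2^\eta. \tag{4.14}
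$$

Cover the scatterers by half-open dyadic cubes with sides in $[H_0,H_1]$, so that the sum of the sides is minimal. These cubes are disjoint, and we call them clusters. Minimality has two consequences for the clusters of side $H$.

- A dyadic cube of side $\rho\in[H,H_1]$ contains at most $\rho/H$ of them. Otherwise it could replace them.
- Each contains at least $H/H_0$ scatterers. Otherwise it could be replaced by cubes of side $H_0$.

Let $T_H$ be the set of their centers, and let $w=(H,H\delta_2)$. We claim that $T_H$ is $(w,C)$-sparse. For $H\le\rho\le H_1$, the required count follows from the first property. For $\rho>H_1$, the second property and (H2) bound the number of centers in a translate of $B_\rho$ by

$$
CH_0\rho^{-\eta}\,\frac\rho H\max\Big(1,\frac\rho{\delta_2}\Big).
$$

By (4.14), $H_0\rho^{-\eta}\le2$ in this range, and $H_0\rho^{-\eta}\le4/H$ if $\rho>\delta_2$. The count is thus at most $C\mathcal N^w(\rho)$, as claimed.

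Give each cluster the sum of the weights of its scatterers, and apply Lemma 4.2 to each $T_H$. Each scatterer discards the set assigned to its cluster. The clusters are disjoint, so the first bound in (4.12) holds.

Fix $y_0$ and a cluster $Q$ with side $H$ and center $y_Q$. Let $I_Q$ be the set of $\theta$ at which some scatterer in $Q$ hits $y_0$. Put $z=y_0-y_Q$ and $f(\theta)=\gamma(\theta)\cdot z$. If $\theta_0\in I_Q$, then

$$
r/8\le|z^\perp|\le2r,\qquad|f(\theta_0)|\le CH,\qquad|f'(\theta_0)|\le CH\delta_2.
$$

Let $u=\max(|f'(\theta_0)|,\sqrt{Hr})$. Since $r<r^{2\beta}\delta_2^2\le H\delta_2^2$, we have $u\le CH\delta_2$. Choose an interval $J\subset\Theta$ containing $\theta_0$, of length $H/u\le\sqrt{H/r}$. On $J$,

$$
|f'-f'(\theta_0)|\le CrH/u\le Cu,\qquad|f|\le CH. \tag{4.15}
$$

Hence $z\in CP_\theta^w$ throughout $J$.

By (H2), $Q$ contains at most $H^{1-\eta}$ scatterers. For each of them, $\gamma(\theta)\cdot(y_q-y_Q)$ varies over $J$ by at most $CH|J|\le CH^{3/2}r^{-1/2}\le C$. It follows that $f$ maps $I_Q\cap J$ into a union $Y$ of intervals with

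$$
|Y|\le Cr^\tau H^{1-\eta}.
$$

If $u/\sqrt{Hr}$ exceeds a large constant, then $|f'|\ge u/2$ on $J$ by (4.15). The first bound in (4.2) gives $|I_Q\cap J|\le6|J||Y|/H$.

Otherwise $|f'|\le C\sqrt{Hr}$ on $J$, so $|f''|\ge cr$ there, and $|J|\ge c\sqrt{H/r}$. The second bound in (4.2) gives $|I_Q\cap J|\le C|J|(|Y|/H)^{1/2}$.

In both situations Lemma 4.2(ii) applies, with $t=Cr^\tau H^{-\eta/2}$ and $K=C$. Summing over dyadic $H\ge H_0$ bounds the measure in (4.13) by

$$
Cr^{11\tau}H_0^{-\eta/2}\le Cr^{11\tau-\beta\eta}.
$$

This completes the proof of (4.12).

**Summation over scales.** Let $E_q$ be the union of the sets $E_q^r$ for $r=2^i\Delta$, $i\ge0$. Set

$$
\nu_{q,v}=N_v\,|\Theta_v\setminus E_q|.
$$

Summing the first bound in (4.12) gives (2.9).

Let $z=y_j-y_q$. By (2.3) and (4.1), $\gamma\cdot z$ and $\gamma'\cdot z$ vary by at most $C$ over $\Theta_v$. The decay estimate in Appendix A therefore gives $|\mu_v(j,q)|\le C\Phi_\theta(z)$ for all $\theta\in\Theta_v$. Hence

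$$
\sum_{q\ne n(j)}\nu_{q,v}|\mu_v(j,q)|\le CN_v\int_{\Theta_v}\sum_{q\ne n(j)}1_{\theta\notin E_q}\Phi_\theta(y_j-y_q)\,d\theta.
$$

Every $q\ne n(j)$ has $|y_j-y_q|_*\ge\Delta/2$, so it belongs to one of the shells in (4.12). Jensen's inequality on each $\Theta_v$, followed by the triangle inequality over the shells, gives (2.10). $\square$

### 4.5. Proof of Theorem 2.1

We use approximate dual certificates, following the pattern of the stability proofs in [3, 6]. Since $X+R$ is feasible,

$$
\|X^\varepsilon\|_{1,2}\le\|X\|_{1,2}+\|R\|_{1,2}. \tag{4.16}
$$

This proves the theorem when $\Delta$ is bounded. We may therefore assume that $\Delta$, and hence $N_v$, is large in terms of $\eta$ and $\Lambda$. Apply Proposition 2.3 with

$$
p_q=\|x_{q\rightarrow}\|_2+\sum_{j:\,n(j)=q}\|x^\varepsilon_{j\rightarrow}\|_2.
$$

By (4.16), $\Delta^{-\tau/2}\sum_qp_q\le2\mathcal E$.

**A test inequality.** We claim that any numbers $\Sigma_{q,v}$ with $|\Sigma_{q,v}|\le\Lambda/\sqrt{N_v}$ satisfy

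$$
\Big|\sum_{j,v}\nu_{n(j),v}\,\overline{\Sigma_{n(j),v}}\,\mu_v(j,n(j))\,(X^\varepsilon-X)_{j,v}\Big|\le C\mathcal E. \tag{4.17}
$$

Let $V$ have the columns $M\sum_q\nu_{q,v}\Sigma_{q,v}g_{q,v}$. Since $M^2\le CM$, estimate (2.10) at the indices $j=l\in\mathcal S$ gives

$$
\|V\|_F^2\le\frac C{N_v}\sum_v\sum_{l\in\mathcal S}\Big(1+\sum_{q\ne l}\nu_{q,v}|\mu_v(l,q)|\Big)\le C|\mathcal S|.
$$

The matrix $Z=X^\varepsilon-X-R$ satisfies $\|\mathcal GZ\|_F\le2\varepsilon$. The correlations $\mu_v$ are real and symmetric, so pairing $V$ with $\mathcal GZ$ gives

$$
\Big|\sum_{j,v}\sum_{q\in\mathcal S}\nu_{q,v}\overline{\Sigma_{q,v}}\,\mu_v(j,q)Z_{j,v}\Big|\le C\varepsilon\sqrt{|\mathcal S|}.
$$

By (2.10) and the Cauchy–Schwarz inequality in $v$, the terms with $q\ne n(j)$ contribute at most $C\Delta^{-\tau}\|Z\|_{1,2}\le C\mathcal E$. In the terms with $q=n(j)$, the matrix $R$ contributes at most $\Lambda\|R\|_{1,2}$. This proves (4.17).

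**The support.** Take $\Sigma_{q,v}=X_{q,v}/\|x_{q\rightarrow}\|_2$, which is allowed by (H3). We first show that

$$
\Big(\sum_v|\Sigma_{n(j),v}|^2\,\mu_v(j,n(j))^2\Big)^{1/2}\le1-c\min(1,d_j^2). \tag{4.18}
$$

This is clear if $d_j=0$. Otherwise let $z=y_j-y_{n(j)}$ and $f=\gamma\cdot z$. For small $t>0$, consider the set

$$
\{\theta:\ |f|\le td_j\delta_1,\ \ |f'|\le td_j\delta_2\}.
$$

If it is not empty, (4.1) gives $|z^\perp|\ge d_j/2$, and so $|f'|+|f''|\ge cd_j$. If $\delta_1=1$, the two bounds in (4.2) show that the set has measure at most $C\sqrt t$. If $\delta_2=1$, the first bound applied to $f'$ gives measure at most $Ct$.

The set consists of boundedly many intervals, so it contains at most $C\sqrt t\,N_v+C$ of the points $\theta_v$. Fix $t$ small in terms of $\Lambda$. Since $N_v$ is large, these views carry at most half of $\sum_v|\Sigma_{n(j),v}|^2=1$. In the other views, Appendix A gives $|\mu_v(j,n(j))|\le1-c\min(1,t^2d_j^2)$. This proves (4.18).

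The contribution of $X$ to the sum in (4.17) is, up to sign,

$$
\sum_{q}\|x_{q\rightarrow}\|_2\sum_v\nu_{q,v}|\Sigma_{q,v}|^2\ge\|X\|_{1,2}-C\mathcal E,
$$

where we used (H3) and (2.9). We bound the contribution of $X^\varepsilon$ by (4.18) and the Cauchy–Schwarz inequality. The result is

$$
\|X\|_{1,2}-C\mathcal E\le\|X^\varepsilon\|_{1,2}-c\sum_j\min(1,d_j^2)\|x^\varepsilon_{j\rightarrow}\|_2.
$$

Together with (4.16), this gives (2.7).

**The reflectivities.** Now choose $\Sigma_{q,v}$ with modulus $N_v^{-1/2}$ and with the phase of $(\widetilde X^\varepsilon-X)_{q,v}$. If all the factors $\mu$ and $\nu$ in (4.17) were equal to one, the sum would be $N_v^{-1/2}\|\widetilde X^\varepsilon-X\|_{1,1}$.

By Appendix A and (4.1), $|1-\mu_v(j,n(j))|\le C\min(1,d_j^2)$. Replacing $\mu$ by one therefore changes the sum by at most $C\mathcal E$, in view of (2.7). Replacing $\nu$ by one then changes it by at most

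$$
\sum_qp_q\Big[\frac1{N_v}\sum_v(1-\nu_{q,v})^2\Big]^{1/2}\le C\Delta^{-\tau/2}\sum_qp_q\le C\mathcal E,
$$

by (2.9) and the Cauchy–Schwarz inequality. This proves (2.8). $\square$

### 4.6. Proof of Theorem 2.2

Translating the points multiplies each measurement by a phase, so we may assume that they lie in $B_\rho$. Fix a view $v$ and put

$$
a_{q,1}=\gamma(\theta_v)\cdot y_q/\delta_1,\qquad a_{q,2}=\gamma'(\theta_v)\cdot y_q/\delta_2.
$$

By (4.1), $|a_{q,i}|\le2\max(1,\rho/\delta_i)$. Let $t=\rho^{\eta/4}$ and $k_i=\lceil t\max(1,\rho/\delta_i)\rceil$.

Replace the two exponential factors in (2.2) by their Taylor polynomials of degrees $k_1-1$ and $k_2-1$. For large $\rho$, each error is at most $(2\pi e/t)^{k_i}\le e^{-t}$. The error in the product is at most $3e^{-t}$. Consequently, any $h\in[-1,1]^{\mathcal S}$ with

$$
\sum_{q\in\mathcal S}h_q\,a_{q,1}^{l_1}a_{q,2}^{l_2}=0,\qquad0\le l_1<k_1,\quad0\le l_2<k_2, \tag{4.19}
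$$

satisfies $\|G_vh\|_2\le3e^{-t}|\mathcal S|$.

The number of real equations in (4.19) is

$$
k_1k_2\le4t^2\mathcal N(\rho)\le4\rho^{-\eta/2}|\mathcal S|.
$$

The solutions in the cube form a polytope containing zero. Let $(h_{q,v})_{q\in\mathcal S}$ be one of its vertices. All but at most $k_1k_2$ of its coordinates equal $\pm1$. Otherwise we could move the remaining coordinates in two opposite directions without violating (4.19).

Do this for every view. Call $q$ good if $|h_{q,v}|=1$ for at least half of the views. At most $8\rho^{-\eta/2}|\mathcal S|$ indices are not good. Split the good ones into sets $\mathcal S_1,\mathcal S_2$ whose sizes differ by at most one. For $q\in\mathcal S$ define

$$
\sqrt{N_v}\,(X_{q,v},X'_{q,v})=
\begin{cases}
(h_{q,v},\,0),&q\in\mathcal S_1,\\
(0,\,-h_{q,v}),&q\in\mathcal S_2,\\
(h_{q,v}+2,\,2),&\text{otherwise}.
\end{cases}
$$

The first two assertions follow for large $\rho$. We also have $(X-X')_{q,v}=h_{q,v}/\sqrt{N_v}$ and $|\mathcal S|\le2\rho^3$. Therefore

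$$
\|\mathcal GX-\mathcal GX'\|_F\le6\rho^3\exp(-\rho^{\eta/4})\le\exp(-\rho^{\eta/5})
$$

for large $\rho$. $\square$

## 5. Summary

In the linearized model of circular SAR, the admissible number of direction dependent scatterers is governed by a count of pixels at every scale. For separated and persistent scatterers, MMV optimization recovers three-dimensional locations and reflectivities, in an average sense, when each box holds fewer scatterers than pixels by a small power of its size. When a large box is overcrowded by a small power, it supports scenes that the data cannot distinguish. The analysis replaces the interaction coefficient of [3] by a pruned one, which stays small for almost quadratically more scatterers in the worst case.

The result identifies a threshold and is not a practical error estimate. The constant in Theorem 2.1 is not explicit, and the exponent of the separation has not been optimized. The range between the counts $\rho^{-\eta}\mathcal N(\rho)$ and $\rho^{\eta}\mathcal N(\rho)$ is not settled here.

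## Appendix A. The tapered correlation

For $n\ge2$ we have $\sum_{u\in\mathcal U_n}\chi(u)\ge cn$, so the entries of $M$ are bounded. Let $\chi_n(u)$ be $\chi(u)$ divided by this sum, and define

$$
k_n(t)=\sum_{u\in\mathcal U_n}\chi_n(u)e^{2\pi iut}.
$$

This function is real and even. With $z=y_j-y_q$,

$$
\mu_v(j,q)=k_{n_1}\Big(\frac{\gamma(\theta_v)\cdot z}{\delta_1}\Big)\,k_{n_2}\Big(\frac{\gamma'(\theta_v)\cdot z}{\delta_2}\Big).
$$

By (2.3), only arguments $|t|\le n/2$ occur. In this range, uniformly in $n$,

$$
|k_n(t)|\le C(1+|t|)^{-4/\tau},\qquad |1-k_n(t)|\le Ct^2,\qquad|k_n(t)|\le1-c\min(1,t^2).
$$

For the first bound, Poisson summation gives $|k_n(t)|\le C\sum_{l\in\mathbb Z}|\widehat\chi(ln-t)|$. The function $\widehat\chi$ decays rapidly, and $|ln-t|\ge\max(|t|,|l|)$. The second bound follows from $1-\cos s\le s^2/2$.

For the third, we use the identity

$$
1-k_n(t)^2=2\sum_{u,u'}\chi_n(u)\chi_n(u')\sin^2\big(\pi(u-u')t\big).
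$$

The right side is at least $ct^2$ for $|t|\le\frac12$. It is positive for $0<|t|\le n/2$, as the terms with $u-u'=1/n$ show. By the first bound, there is $t_0$ such that $|k_n(t)|\le\frac12$ for $t_0\le|t|\le n/2$. On $\frac12\le|t|\le t_0$, the functions $k_n$ converge uniformly to $\widehat\chi(t)/\widehat\chi(0)$, whose modulus is less than one. This gives a uniform gap for all large $n$, and compactness gives one for each of the finitely many others.
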